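# A Sharp Field-of-View Threshold for Smooth Visual Servoing with Unknown Depth, and How Stitching Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dynamic Movement Primitive (DMP) brings a camera to a taught pose, and Image-based Visual Servoing (IBVS) corrects that pose if the object has moved. The correction relies on an estimate of the feature depths. This paper determines the field of view needed to do without one. The controllers considered are all finite-dimensional, time-invariant, continuously differentiable laws that use the robot state and point features. The task is stable, exponential correction of small object displacements. One such controller can perform the task for all depths, with suitably placed features, if and only if the viewing cone has aperture at least $\arccos(-1/3)\approx109.47^\circ$. For a narrower cone of half-aperture $\arctan r$, the largest tolerable ratio between the depth bounds lies between $(2+2r^2)/(2-r^2)$ and $(2+3r^2)/(2-r^2)$, however many features are used. Beyond the upper value, if no three features are collinear, a controller that performs the task for one object with a Hurwitz linearization is unstable for an open set of objects. In contrast, a switched controller that stitches DMP moves to image measurements corrects small displacements of every object whose interaction matrix has full rank. Under arbitrary occlusions, its error decays exponentially in the accumulated visibility time, up to a term proportional to the image noise.

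## I. Introduction

In insertion and grasping tasks, the part is seldom exactly where it was during the demonstration. A DMP [1] reproduces the demonstrated approach, and IBVS [2] then removes the remaining offset by comparing the current image with the taught one. The taught image gives the directions of the feature points but not their depths. Since the depths enter the interaction matrix, they are commonly replaced by constants.

Rotithor, Salehi, Tunstel and Dani [3] analyze a system that switches between a DMP and an acceleration-level IBVS law, building on the switched visual servo of [4]. They assume that the constant-depth matrix $\widehat L$ and the true interaction matrix $L$ satisfy $\widehat L^+L>0$. The displaced object is treated in an experiment, and its analysis is left open. This raises two questions. Can the depth assumption be removed by a better visual controller, possibly blended with the DMP and its pose feedback? If not, can switching remove it?

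The closest earlier results are [5], [6], where standard IBVS laws are shown to tolerate only limited errors in the depth distribution. Those results concern particular laws, and leave open whether another gain, other features or a dynamic controller would do better. In [7], the equilibria of classical IBVS laws are computed for given objects. In [8], regions of attraction are certified for a blend of image error and pose error, where the pose relative to the goal is available.

Several methods avoid metric depth. In [9], the object is planar. In [10], bearings are compared in a common orientation. In [11], [12], projective parameters or the attitude are first reconstructed from two views. Such reconstructions degenerate when the views coincide, so these methods need not be differentiable in the image at the goal. Depths or related parameters are estimated online in [13], [14], and deliberate calibration moves are used in [15].

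In contrast, this paper treats all smooth time-invariant controllers at once. The contributions are as follows.

- For a viewing cone narrower than $\arccos(-1/3)$, no such controller stably and exponentially corrects small displacements for all depths in an interval whose endpoint ratio exceeds an explicit value. If no three features are collinear and the controller works nondegenerately for one object, it is unstable on an open set of depths (Theorem 1).
- The angle is shown to be sharp, using an explicit law with three features. Below it, the largest tolerable relative depth spread is determined within a factor $4/3$ (Theorem 2 and Corollary 1).
- A switched DMP controller is shown to correct small displacements for every full-rank interaction matrix, with no dwell-time condition on the occlusions (Theorem 3).

Section II defines the task. Section III proves the impossibility result, and Section IV proves its sharpness. The switched system is analyzed in Section V, and examples follow in Section VI.

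*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $A^+$ is the pseudo-inverse, and $[a]_\times b=a\times b$. The image plane is identified with $\mathbb C$ when convenient.

## II. Problem Formulation

Let $q\in\mathbb R^6$ collect the translation and the rotation vector of the camera in the taught camera frame. As in [3], pose and velocity are measured and acceleration is commanded. Near $q=0$, commanding the camera acceleration is smoothly equivalent to commanding $\ddot q$, so $\ddot q$ is taken as the input.

The taught image consists of $m$ distinct features $y_j\in\mathbb R^2$ in normalized coordinates, with $\|y_j\|\le r$. They lie in a viewing cone of aperture $2\arctan r$, called the field of view (FOV). Let $p_j=(y_j,1)\in\mathbb R^3$. The $j$th object point is $p_j/\rho_j$, where the inverse depth $\rho_j>0$ is unknown. The vector $\rho=(\rho_1,\dots,\rho_m)$ is called the *target*.

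Before execution, the object is rigidly displaced, so that the taught image is seen from an unknown constant pose $g$. The error state is $x=(q-g,\dot q)$. The image error $e=\phi(q,g,\rho)\in\mathbb R^{2m}$ is smooth near $q=g$, and $\phi(g,g,\rho)=0$. At $q=g=0$, its derivatives are $D_q\phi=-D_g\phi=L(\rho)$. The $j$th block of this interaction matrix [2] acts on $\xi=(v,\omega)$ by

$$L_j(\rho)\xi=-\begin{bmatrix}I_2&-y_j\end{bmatrix}(\rho_jv+\omega\times p_j).\tag{1}$$

**Definition 1.** A *smooth controller* is a system

$$(\ddot q,\dot z)=F(q,\dot q,z,e,\dot e),\tag{2}$$

where $z$ has any finite dimension, $F$ is continuously differentiable near the origin, and $F(0)=0$. The function $F$ may depend on the features and on known depth bounds, but not on $\rho$ or $g$. The state $X=(q,\dot q,z)=0$ is the *rest state*.

*Remark 1.* The class contains the IBVS law of [3] with a fixed depth guess and a full-rank $\widehat L$. It also contains DMPs with their phase variables, smooth goal adaptation, filters, smooth depth observers, learned differentiable policies, and smooth blends of these. Differentiable functions of the points, such as moments, may be used as features.

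**Definition 2.** A controller *regulates* a set $\mathcal R$ of targets if the following hold when the features are always visible and noise-free.

1. For $g=0$ and each $\rho\in\mathcal R$, the rest state is Lyapunov stable.
2. For each compact subset of $\mathcal R$, there are $K,\alpha,\delta>0$ such that, for all $\rho$ in that subset and all $\|g\|\le\delta$, the solution starting at the rest state satisfies

$$\|x(t)\|\le K\|g\|e^{-\alpha t},\qquad t\ge0.\tag{3}$$

Convergence of $z$ is not required.

**Problem Description and Solution Approach:** Given only that the target belongs to

$$\Omega=(\rho_{\min},\rho_{\max})^m,\qquad 0<\rho_{\min}<\rho_{\max},$$

the problem is to decide whether $\Omega$ can be regulated. Its *depth ratio* is $\kappa=\rho_{\max}/\rho_{\min}$. The obstruction is a linear family of image motions with seven parameters, each member of which is produced by an admissible target. A linear response with six outputs must ignore one of them.

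## III. Image-Based Visual Servo Control with Unknown Depth

Throughout this section,

$$r<\sqrt2,\qquad \kappa>\frac{2+3r^2}{2-r^2}.\tag{4}$$

### A. Singular Targets

By (4), there is $\lambda>0$ with $\rho_{\min}<\lambda(1-r^2/2)$ and $\lambda(1+3r^2/2)<\rho_{\max}$. For $\zeta\in\mathbb C$ with $|\zeta|\le1$, define

$$\rho_j^\zeta=\lambda\left(a_j+\operatorname{Re}(\zeta\bar y_j^{\,2})\right),\qquad a_j=1+\tfrac12|y_j|^2.\tag{5}$$

These targets form a compact subset of $\Omega$.

**Lemma 1.** *For every $C\in\mathbb R^{6\times2m}$, there are $|\zeta|\le1$ and $\xi=(v,\omega)\ne0$ with $v_3=0$ such that $CL(\rho^\zeta)\xi=0$.*

*Proof:* Let $v_3=0$, $\tau=\lambda(v_1+iv_2)$ and $w=-\omega_2+i\omega_1$. The rotational part of (1) equals

$$w+\operatorname{Re}(\bar y_jw)y_j-i\omega_3y_j=a_jw+\tfrac12y_j^2\bar w-i\omega_3y_j.$$

Adding the translational part gives

$$L_j(\rho^\zeta)\xi=a_j\gamma_0+\tfrac12y_j^2\bar\gamma_1-\tfrac12\bar y_j^{\,2}\gamma_2-i\omega_3y_j,\tag{6}$$

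where

$$\gamma_0=w-\tau,\qquad\gamma_1=w-\zeta\bar\tau,\qquad\gamma_2=\zeta\tau.\tag{7}$$

The right side of (6) is real-linear in $(\gamma_0,\gamma_1,\gamma_2,\omega_3)\in\mathbb C^3\times\mathbb R$, a space of dimension seven. Hence some nonzero choice of these parameters gives a vector annihilated by $C$. It remains to solve (7) with $|\zeta|\le1$. The resulting $\xi$ is nonzero, since $\xi=0$ makes all four parameters vanish.

If $\gamma_2=0$, take $\zeta=0$, $w=\gamma_1$ and $\tau=\gamma_1-\gamma_0$. Otherwise, consider for $R\ge|\gamma_2|$ the cubic equation

$$R\chi^3-(\gamma_1-\gamma_0)\chi^2-\gamma_2=0.$$

For large $R$, all its roots lie in the open unit disc. For $R=|\gamma_2|$, their product has modulus one, so some root has modulus at least one. The largest modulus of a root is continuous in $R$. Thus, for some $R\ge|\gamma_2|$, there is a root with $|\chi|=1$.

Set $\tau=R\chi$, $\zeta=\gamma_2/\tau$ and $w=\tau+\gamma_0$. Then $|\zeta|\le1$ and

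$$\tau-\zeta\bar\tau=R\chi-\gamma_2\chi^{-2}=\gamma_1-\gamma_0,$$

which gives (7). ∎

*Remark 2.* Lemma 1 shows that no matrix in place of $\widehat L^+$ satisfies $\widehat L^+L>0$ on all of $\Omega$. For $\gamma_0=\gamma_1$ and $R=|\gamma_2|>0$, the three roots give three interpretations of one motion field. This is an instance of the ambiguity of critical surfaces [16], [17]. The property needed here is different: an entire linear family of fields is realized with positive depths.

### B. Persistence of the Singularity

A singular matrix by itself suggests only a marginal mode. To obtain instability, the singularity must survive perturbations.

**Assumption 1.** No three features are collinear in the taught image.

*Remark 3.* Assumption 1 is used through the following implication, valid for $0\neq\ell\in\mathbb R^3$ and real $d_j$:

$$d_j\,\ell^Tp_j=0\ \ \forall j,\qquad\ell\times\sum_jd_jp_j=0\quad\Longrightarrow\quad d_j=0\ \ \forall j.\tag{8}$$

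Indeed, $\sum_jd_jp_j$ is both orthogonal and parallel to $\ell$, so it vanishes. At most two $d_j$ are nonzero, and any two $p_j$ are independent.

Suppose that $CL(\rho^0)=I_6$ for some target $\rho^0$. The rotational columns of $L$ do not depend on $\rho$, so

$$CL(\rho)=\begin{bmatrix}M(\rho)&0\\ *&I_3\end{bmatrix},\qquad M(\rho)=\sum_j\rho_jM_j.$$

By (1),

$$M(\rho^0)=I_3,\qquad M_jp_j=0,\qquad\sum_jM_j[p_j]_\times=0.\tag{9}$$

A *zero* is a pair $(\rho,v)$ with $\rho\in\Omega$, $v\ne0$ and $M(\rho)v=0$. It is *regular* if the derivative of $(\rho,v)\mapsto M(\rho)v$ is surjective there. Thus a zero fails to be regular exactly when some $u\ne0$ satisfies

$$u^TM(\rho)=0,\qquad u^TM_jv=0\quad\forall j.\tag{10}$$

**Lemma 2.** *If Assumption 1 holds and $CL(\rho^0)=I_6$, then $\det M$ takes both signs on $\Omega$, or there is a regular zero.*

*Proof:* Suppose that neither alternative holds. Regard $M$ as a linear function on $\mathbb R^m$.

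**Step 1.** *For each $u\ne0$, the vectors $M_j^Tu$ span a space of dimension at least two.*

Otherwise $M_j^Tu=d_j\ell$ for some $\ell\ne0$. The last two identities in (9) give the hypotheses of (8). Hence $u^TM(\rho^0)=0$, a contradiction. The property just proved is preserved when $M$ is multiplied on either side by constant invertible matrices.

**Step 2.** *There are zeros $(\rho^1,v^1)$ and $(\rho^2,v^2)$ with $v^1,v^2$ independent.*

A nonzero kernel vector of $CL(\rho)$ has $v\ne0$, so Lemma 1 gives a first zero. Choose a rotation $G$ close to the identity with $(Gv^1)_3\ne0$. In the rotated camera frame,

$$p_j'=Gp_j/(Gp_j)_3,\qquad\rho_j'=\rho_j/(Gp_j)_3.$$

By (1), $L_j'(\rho')(Gv,G\omega)=T_jL_j(\rho)(v,\omega)$, where $T_j$ is an invertible $2\times2$ matrix independent of $\rho$.

Apply Lemma 1, whose proof holds for any features, in the rotated frame to $C\operatorname{diag}(T_j^{-1})$. If $G$ is close enough to the identity, the family (5) of that frame corresponds to a subset of $\Omega$. This gives a zero with $(Gv^2)_3=0$.

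**Step 3.** *After multiplication on both sides by constant invertible matrices,*

$$M=\begin{bmatrix}hI_2&f\\ l^T&d\end{bmatrix},\tag{11}$$

*where all entries are linear in $\rho$, and $h$ vanishes somewhere in $\Omega$.*

*Case 1: some $M(\rho^*)$ with $\rho^*\in\Omega$ has rank at most one.* Rank zero would give $\det M(\rho^*+\epsilon\rho^0)=\epsilon^3$, which changes sign. So the rank is one.

Let $N(\rho)$ be the $2\times2$ matrix of the form $u^TM(\rho)v$, restricted to the left and right kernels of $M(\rho^*)$. These matrices form a linear space $\mathcal N$. By (10), $\dim\mathcal Nv\le1$ for every $v\in\mathbb R^2$. By Step 1, the images of the members of $\mathcal N$ together span $\mathbb R^2$.

If all members were singular, two of them would have rank one and different images. A vector outside both kernels would then violate $\dim\mathcal Nv\le1$. Hence $\mathcal N$ contains an invertible $N_0$. Every nonzero vector is an eigenvector of $N_0^{-1}N(\rho)$, so $N(\rho)=h(\rho)N_0$, with $h(\rho^*)=0$. This gives (11).

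*Case 2: every singular $M(\rho)$ with $\rho\in\Omega$ has rank two.* Let $u^k$ span the left kernel of $M(\rho^k)$, for $k=1,2$. By (10), $(u^k)^TM_jv^k=0$ for all $j$. Step 1 then shows that $u^1,u^2$ are independent.

Complete $u^1,u^2$ and $v^1,v^2$ to bases, and write $m_{kl}(\rho)=(u^k)^TM(\rho)v^l$. Then $m_{11}=m_{22}=0$ identically, and in these bases

$$M(\rho^1)=\begin{bmatrix}0&0&0\\0&0&a\\0&b&*\end{bmatrix},\qquad M(\rho^2)=\begin{bmatrix}0&0&a'\\0&0&0\\b'&0&*\end{bmatrix}.$$

Both have rank two, so $aba'b'\ne0$. The midpoint of $\rho^1$ and $\rho^2$ lies in $\Omega$. Its matrix has right kernel spanned by $(b,-b',0)$ and left kernel spanned by $(a,-a',0)$. By (10),

$$ab'\,m_{12}+a'b\,m_{21}=0$$

identically. The upper left block is therefore $h=m_{12}$ times a constant invertible matrix, and $h(\rho^1)=0$. This again gives (11).

**Step 4.** *The form (11) is impossible.*

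Step 1, applied to combinations of the first two rows, shows that the linear forms $h,f_1,f_2$ are independent. The determinant of (11) is $h(hd-l^Tf)$. It does not change sign across the hyperplane $h=0$, which meets $\Omega$. Hence $l^Tf=0$ on an open part of that hyperplane, and so on all of it.

The forms $f_1,f_2$ remain independent on the hyperplane. It follows that

$$l=\mu Jf+h\,l_0,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

for constants $\mu\in\mathbb R$ and $l_0\in\mathbb R^2$. Subtracting a combination of the first two rows from the third removes $h\,l_0$. Step 1 then gives $\mu\ne0$.

Multiply the first two rows by $J$ and the third by $-1/\mu$. The result is skew-symmetric except for its $(3,3)$ entry. Undo the right multiplication of Step 3 by a congruence. This yields, for the original $M_j$, an invertible $W$ and a vector $\ell\ne0$ such that

$$WM_j=S_j+d_j\ell\ell^T,\qquad S_j^T=-S_j.$$

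From $p_j^TWM_jp_j=0$, it follows that $d_j\ell^Tp_j=0$. Then $M_jp_j=0$ gives $S_jp_j=0$. Thus $S_j$ is a multiple of $[p_j]_\times$, and $S_j[p_j]_\times$ is symmetric. By the last identity in (9), the matrix

$$\sum_jd_j\ell\ell^T[p_j]_\times=\ell\Big(\ell\times\sum_jd_jp_j\Big)^T$$

is also symmetric. It has rank at most one and trace zero, so it vanishes. By (8), all $d_j$ vanish.

Hence $W=WM(\rho^0)$ is a skew-symmetric $3\times3$ matrix, and is singular. This is a contradiction. ∎

### C. Stability Analysis of Smooth Controllers

Let $PX=q$ and $P'X=\dot q$. Linearizing the closed loop at $X=0$, $g=0$ gives

$$\dot X=\mathcal A(\rho)X-B_0L(\rho)g,\qquad\mathcal A(\rho)=A+B_0L(\rho)P+B_1L(\rho)P'.\tag{12}$$

Here $B_0$ and $B_1$ are the input matrices of $e$ and $\dot e$. The matrices $A,B_0,B_1$ do not depend on $\rho$. Since $PA=P'$ and $PB_0=PB_1=0$,

$$P'X=sPX\tag{13}$$

whenever $(sI-A)X$ or $(sI-\mathcal A(\rho))X$ lies in the range of $[B_0\ B_1]$.

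**Assumption 2.** The controller regulates one target $\rho^0$, not necessarily in $\Omega$, and $P(sI-\mathcal A(\rho^0))^{-1}[B_0\ B_1]$ has no pole at $s=0$.

*Remark 4.* The second condition says that the static gain from a measurement bias to the pose is finite. It holds whenever $\mathcal A(\rho^0)$ is Hurwitz.

**Theorem 1.** *Let (4) hold, with any number of features.*

*I. No smooth controller regulates $\Omega$.*

*II. Provided that Assumptions 1 and 2 hold, there is a nonempty open subset of $\Omega$ on which $\mathcal A(\rho)$ has an eigenvalue with positive real part. The rest state is unstable for all these targets.*

*Proof:* First let $\rho$ be any regulated target. Replace $g$ by $\epsilon g$ in (3), divide by $\epsilon$, and let $\epsilon\to0$. Solutions depend differentiably on parameters. Hence the solution of (12) with $X(0)=0$ satisfies $\|PX(t)-g\|\le K\|g\|e^{-\alpha t}$ for every $g\in\mathbb R^6$.

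An eigenvalue with positive real part implies instability [18, Th. 4.7], so $\mathcal A(\rho)$ has none. The Laplace transform therefore exists for every $s>0$, and gives

$$\left\|P(sI-\mathcal A(\rho))^{-1}B_0L(\rho)g+g\right\|\le\frac{Ks}{\alpha}\|g\|.\tag{14}$$

*Part I.* Suppose that $\Omega$ is regulated, and take $K,\alpha$ for the compact family (5). Choose $0<s<\alpha/K$ that is not an eigenvalue of $A$. Lemma 1, applied to $C=P(sI-A)^{-1}B_0$, gives $\rho=\rho^\zeta$ and $g\ne0$ such that

$$X=(sI-A)^{-1}B_0L(\rho)g$$

satisfies $PX=0$. By (13), $P'X=0$ as well. Hence $(sI-\mathcal A(\rho))X=B_0L(\rho)g$. The left side of (14) is then $\|g\|$, contradicting $s<\alpha/K$.

*Part II.* Define

$$C_s=-P(sI-\mathcal A(\rho^0))^{-1}(B_0+sB_1),\qquad\Delta(\rho)=L(\rho)-L(\rho^0).$$

By Assumption 2, $C_s$ is analytic at $s=0$. Letting $s\to0$ in (14) gives $C_0L(\rho^0)=I_6$, so Lemma 2 applies to $C_0$.

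The last three columns of $\Delta(\rho)$ vanish. Thus $I_6+C_s\Delta(\rho)$ is singular exactly when its upper left $3\times3$ block $M^s(\rho)$ is singular. At $s=0$, this block is $M(\rho)$.

If $\det M$ takes both signs on $\Omega$, so does $\det M^s$ for small $s$. If $M$ has a regular zero, the implicit function theorem continues it to a zero of $M^s$. In either case, there are $s>0$ outside the spectrum of $\mathcal A(\rho^0)$, a target $\rho\in\Omega$, and $\xi\ne0$ with $\xi=-C_s\Delta(\rho)\xi$. Set

$$X=(sI-\mathcal A(\rho^0))^{-1}(B_0+sB_1)\Delta(\rho)\xi.$$

Then $PX=\xi\neq0$, and $P'X=s\xi$ by (13). Consequently,

$$(sI-\mathcal A(\rho))X=(B_0+sB_1)\Delta\xi-B_0\Delta PX-B_1\Delta P'X=0.$$

So $s>0$ is an eigenvalue of $\mathcal A(\rho)$. By continuity of eigenvalues, all nearby targets have an eigenvalue with positive real part. ∎

*Remark 5.* Passing from a singular static gain to the failure of offset-free control is a classical idea in integral control [19]. The new ingredients are Lemmas 1 and 2, which show that no choice of gain avoids the singularity.

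*Remark 6.* Theorem 1 applies to each rest state of an adaptive controller. It does not exclude convergence after an excursion that is large compared with the displacement. It does not cover nonsmooth or time-varying laws, or objects known to be planar.

## IV. Depth-Free Control with Three Features

Consider three noncollinear features. Define

$$b_j=\frac{p_j}{\|p_j\|},\qquad c_{jk}=b_j^Tb_k,\qquad\Pi_j=I_3-b_jb_j^T,\qquad\varrho_j=\frac{\rho_j}{\|p_j\|}.$$

For an image error with blocks $e_j\in\mathbb R^2$, let $\beta_j=\Pi_j(e_j,0)/\|p_j\|$ be the first-order change of the bearing $b_j$. Define a constant gain $C$ by $Ce=(\hat v,\hat\omega)$, where

$$b_j^T\hat v=-\sum_{k\ne j}\left(b_j^T\beta_k+b_k^T\beta_j\right),\qquad\hat\omega=-\Big(\sum_j\Pi_j\Big)^{-1}\sum_jb_j\times\beta_j.\tag{15}$$

The $b_j$ form a basis, so $C$ is well defined. It depends only on the taught image. The translation is driven by the angles between the bearings, an idea from landmark homing [20], [21]. For any $k_0>0$, the control law is

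$$\ddot q=-k_0\dot q-C(k_0e+\dot e).\tag{16}$$

**Theorem 2.** *The controller (16) regulates the set of targets satisfying $\varrho_k>c_{jk}\varrho_j$ for all $j\ne k$. In particular, it regulates all targets if the three pairwise viewing angles are at least $90^\circ$.*

*Proof:* Let $n_{jk}=\varrho_k-c_{jk}\varrho_j>0$. For $e=L(\rho)\xi$, equation (1) gives $\beta_j=-\varrho_j\Pi_jv-\omega\times b_j$. With $\sigma_j=b_j^Tv$, substitution in (15) yields

$$b_j^T\hat v=\sum_{k\ne j}(n_{jk}\sigma_j+n_{kj}\sigma_k)=:(N\sigma)_j.\tag{17}$$

Thus $\hat v$ does not depend on $\omega$. Also, $\hat\omega=\omega$ when $v=0$. The spectrum of $CL(\rho)$ therefore consists of $1$ and the spectrum of $N$.

In each column of $N$, the diagonal entry equals the sum of the two positive off-diagonal entries. By Gershgorin's theorem, each eigenvalue is zero or has positive real part.

Suppose that $N\sigma=0$. The three numbers $n_{jk}\sigma_j+n_{kj}\sigma_k$, $j<k$, have zero pairwise sums, so all vanish. If $\sigma\ne0$, its three entries must then have pairwise opposite signs, which is impossible. Hence $-CL(\rho)$ is Hurwitz.

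The linearized closed loop has characteristic polynomial $(s+k_0)^6\det(sI+CL(\rho))$, so it is Hurwitz too. For every small $g$, the point $x=0$ is an equilibrium, and the vector field is smooth in $(x,g,\rho)$. Local exponential stability is therefore uniform over compact sets of these targets and small $g$. This gives (3). ∎

Let $\kappa^\star(r)$ be the supremum of the depth ratios for which $\Omega$ is regulated by some smooth controller, for some finite set of features in the disc of radius $r$.

**Corollary 1.** *A set of features in the disc of radius $r$ and a smooth controller regulating all targets exist if and only if $r\ge\sqrt2$, that is, if and only if the FOV is at least $\arccos(-1/3)$. For $0<r<\sqrt2$,*

$$\frac{3r^2}{2-r^2}\le\kappa^\star(r)-1\le\frac{4r^2}{2-r^2}.\tag{18}$$

*Proof:* Necessity and the upper bound follow from Theorem 1. For the converse, place three equally spaced features on the circle of radius $r$. The norms $\|p_j\|$ are equal, and

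$$c_{jk}=c=\frac{2-r^2}{2+2r^2},\qquad j\ne k.$$

Theorem 2 covers all targets if $r\ge\sqrt2$. Otherwise it covers every $\Omega$ with $\kappa\le1/c$. Finally, $2\arctan\sqrt2=\arccos(-1/3)$. ∎

*Remark 7.* The critical cone is the narrowest circular cone that contains three mutually orthogonal rays.

## V. Stability Analysis of the Switched System

This section shows that stitching is not subject to Theorem 1. The construction combines calibration moves, as in [15], with Steffensen's idea of making the difference step proportional to the residual [22]. These ingredients are known. The purpose is to obtain the estimate that smooth controllers cannot achieve, and to retain it under occlusions.

With the time scale absorbed in the gains, the DMP with goal $q_d$ is

$$\ddot q=-\Gamma(q-q_d)-\Lambda\dot q+\Theta^T\Psi(t).\tag{19}$$

Here $\Gamma,\Lambda$ are positive diagonal matrices, and the learned forcing term tends to zero. Without forcing, there are $c_0,\alpha_0>0$ such that

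$$\|(q-q_d,\dot q)(t)\|\le c_0e^{-\alpha_0(t-t')}\|(q-q_d,\dot q)(t')\|,\qquad t\ge t'.\tag{20}$$

Let the times at which all features are visible form an arbitrary closed set $\mathcal V\subset[0,\infty)$. At those times, $\tilde e=e+\nu$ is measured, with $\|\nu\|\le\bar\nu$. Let $\mathcal T(t_0,t)$ be the Lebesgue measure of $\mathcal V\cap[t_0,t]$.

The operation MOVE$(q_d,\epsilon)$ runs the unforced DMP until the first time in $\mathcal V$ at which $\|(q-q_d,\dot q)\|\le\epsilon$. The standard basis of $\mathbb R^6$ is denoted by $\mathbf e_1,\dots,\mathbf e_6$.

> **Algorithm 1:** Stitching without depth, with parameters $\delta,\Upsilon>0$
>
> 1. Run the learned DMP with goal $0$ until the first $t_0\in\mathcal V$ at which $\|(q,\dot q)\|\le\delta$.
> 2. Store the current values $(q_0,\dot q_0,\tilde e_0)$, and set $h=\|\tilde e_0\|+\|\dot q_0\|$.
> 3. If $h\le\Upsilon\bar\nu$, run the unforced DMP with goal $q_0$ from then on.
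> 4. For $k=1,\dots,6$, execute MOVE$(q_0+h\mathbf e_k,\ h/6)$ and store the final values $(q_k,\tilde e_k)$.
> 5. Form the matrices $Q$ and $Y$ with columns $q_k-q_0$ and $\tilde e_k-\tilde e_0$. Set $\widehat L=YQ^{-1}$ and $q_d=q_0-\widehat L^+\tilde e_0$.
> 6. Execute MOVE$\left(q_d,\ \tfrac14\|(q_0-q_d,\dot q_0)\|\right)$ and return to line 2.

**Theorem 3.** *Let $\mathcal R$ be a compact set of targets with $\operatorname{rank}L(\rho)=6$. There are $\delta,\Upsilon,K,\alpha>0$ such that, for all $\rho\in\mathcal R$, $\|g\|\le\delta$, $\bar\nu\ge0$, all initial states and all $\mathcal V$, Algorithm 1 switches finitely often in finite time and*

$$\|x(t)\|\le K\left(\|x(t_0)\|e^{-\alpha\mathcal T(t_0,t)}+\bar\nu\right),\qquad t\ge t_0.\tag{21}$$

*The time $t_0$ is finite if $\mathcal V$ is unbounded. In particular, $x(t)\to0$ if $\bar\nu=0$ and $\mathcal V$ has infinite measure.*

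*Proof:* The learned DMP is a Hurwitz linear system with a vanishing input. This proves the claim about $t_0$. Also, $\|x(t_0)\|\le2\delta$.

Take $\Upsilon\ge2$. The constants in $O(\cdot)$ below depend only on the features, $\mathcal R$ and the DMP gains. Let $L_g=D_q\phi(g,g,\rho)$. For small $g$, both $L_g$ and its left inverse $L_g^+$ are uniformly bounded, and

$$e=L_g(q-g)+O(\|q-g\|^2).\tag{22}$$

Consider a cycle that starts at line 2 with $d=\|x\|\le2\delta$ and $h>\Upsilon\bar\nu$. Since $\bar\nu<h/2$, equation (22) gives $h=O(d)$ and $d=O(h)$ for small $\delta$.

Each move in line 4 starts within $2h$ of its goal state. By (20), $\|x\|=O(d)$ during these moves. The tolerances give $\|Q-hI\|\le\sqrt6\,h/6<h/2$, so $\|Q^{-1}\|\le2/h$. By (22), $Y=L_gQ+O(d^2+\bar\nu)$, and hence

$$\widehat L=L_g+O(d+1/\Upsilon).$$

For small $\delta$ and large $\Upsilon$, the matrix $\widehat L^+$ is a uniformly bounded left inverse of $\widehat L$. Therefore

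$$q_d-g=\widehat L^+\left(\widehat L(q_0-g)-\tilde e_0\right)=O\left(d^2+d/\Upsilon\right).$$

Fix $\delta$ and $\Upsilon$ so that $\|q_d-g\|\le d/5$. The tolerance in line 6 then lies between $d/5$ and $3d/10$. Thus $\|x\|=O(d)$ during the last move, and the cycle ends with

$$\|x\|\le\frac{3d}{10}+\frac d5=\frac d2.$$

The argument therefore applies to each subsequent cycle.

In each of the seven moves, the ratio of the initial distance to the tolerance is uniformly bounded. By (20), there is a constant $T>0$ such that the tolerance holds from $T$ seconds after the start of the move onward. The next visible instant then ends the move. So each move contains at most $T$ seconds of visibility.

If exactly $n$ cycles are complete at time $t$ and line 3 has not been triggered, then

$$\mathcal T(t_0,t)\le7T(n+1),\qquad\|x(t)\|=O(2^{-n}\|x(t_0)\|).$$

This gives (21) with $\alpha=(\ln2)/(7T)$. If line 3 is triggered, (22) gives $d=O(\Upsilon\bar\nu)$, and (20) preserves this bound up to a constant.

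Finally, the first move of each cycle covers a distance of at least $5h/6$ at a speed of at most $2c_0h$. Each cycle thus lasts at least $5/(12c_0)$, so switching times do not accumulate. ∎

**Corollary 2.** *Suppose that the features do not lie on a conic, possibly degenerate. Then Algorithm 1 with $\bar\nu=0$ regulates all targets, whatever the FOV. If the FOV is below $\arccos(-1/3)$, no smooth controller does.*

*Proof:* Suppose that $L(\rho)\xi=0$. By (1), $\rho_jv+\omega\times p_j$ is a multiple of $p_j$. Its inner product with $v\times p_j$ gives

$$(\omega^Tv)\|p_j\|^2-(\omega^Tp_j)(v^Tp_j)=0\qquad\forall j.$$

If $v$ and $\omega$ are both nonzero, this quadratic form is nonzero, so the features lie on a conic. If exactly one is nonzero, it is parallel to every $p_j$, which is impossible. Hence every target has full rank.

With permanent visibility and an initial state near rest, $t_0=0$. With $\bar\nu=0$, the subsequent execution does not depend on $\delta$ or $\Upsilon$. Thus (21) gives both parts of Definition 2, with stability understood for $(q,\dot q)$. The last claim follows from Theorem 1. ∎

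*Remark 8.* Six generic features satisfy the hypothesis. Each target is then regulated by its own smooth law, namely (16) with $C=L(\rho)^+$. The obstruction in Theorem 1 therefore comes from using one controller for all targets, and is present even when no target is itself degenerate.

## VI. Examples

### A. Tolerable Depth Ratios

Table I evaluates (18), with rounding. For features confined to a $20^\circ$ cone, independent depth errors of $\pm3.1\%$ about a common value already defeat every smooth controller.

**Table I. Bounds on the largest tolerable depth ratio.**

| FOV | $20^\circ$ | $40^\circ$ | $60^\circ$ | $90^\circ$ | $100^\circ$ | $\ge\arccos(-1/3)$ |
|---|---|---|---|---|---|---|
| Achieved by (16) | 1.047 | 1.213 | 1.6 | 4 | 8.35 | $\infty$ |
| Upper bound | 1.063 | 1.284 | 1.8 | 5 | 10.80 | $\infty$ |

### B. A Twisted Square Marker

Let $y_j=ri^j$ and $\rho_j=\lambda(1+\eta(-1)^j)$ for $j=1,\dots,4$, with $0<\eta<1$. The taught image is a square, but the marker is twisted. Consider the law of [3] with the exact derivative $\dot e$ and the flat guess $\widehat L=L(\lambda,\dots,\lambda)$. Its linearization is

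$$\ddot q=-\widehat L^+L(\rho)(k_pq+k_v\dot q).$$

In the notation of Lemma 1, a translation with real $\tau$ produces the field $-\tau-\eta\tau y_j^2/r^2$. The flat model produces the same field with rotation $w=-2\eta\tau/r^2$ and translation $\mu\tau$, where

$$\mu=1-\eta\,\frac{2+r^2}{r^2}.$$

The matrix $\widehat L$ has full rank, and $\widehat L^+L(\rho)$ fixes pure rotations. Hence $\mu$ is one of its eigenvalues.

If the depth ratio $(1+\eta)/(1-\eta)$ exceeds $1+r^2$, then $\mu<0$. The polynomial $s^2+\mu(k_vs+k_p)$ then has a positive root for all $k_p,k_v>0$. For $r=0.2$, a twist of $\pm2\%$ is enough. No dwell-time condition prevents this instability, since it occurs without any switching.

## VII. Conclusion

A smooth time-invariant controller can stably and exponentially correct small displacements of objects of arbitrary depth, using suitably placed point features, exactly when the FOV is at least $\arccos(-1/3)$. Below this angle, the tolerable relative depth spread is determined within a factor $4/3$, and it decreases quadratically as the FOV tends to zero. A stitched DMP controller avoids the restriction for full-rank targets, under arbitrary occlusions. The results are local in the object displacement and have not been tested on hardware. The exact value of $\kappa^\star(r)$ within (18) remains open.
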